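\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\bind}{\operatorname{\mathbf{bind}}}
\newcommand{\ret}{\operatorname{\mathbf{return}}}
\newcommand{\categ}{\operatorname{\mathbf{categorical}}}
\newcommand{\look}{\operatorname{look}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
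\newcommand{\mom}[2]{\langle #1,#2\rangle}

\title{Higher Derivatives of Finite Probabilistic Programs:\\
Optimal Fibres and the Cost of Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study higher derivatives of programs over finite atomic distributions, for
which Simm, Lucatelli Nunes and V\'ak\'ar recently gave a first-order reverse
mode that merges colliding atoms. Let $T$ be the total size of the values in a
run that merges equal atoms. For smooth primitives of bounded arity and bounded
nesting depth, we compute all derivatives of order at most $k$, at the
parameter of that run, in $O(T^k\log T)$ real operations.

Two lower bounds match this exponent, already for one scalar parameter. For
every $k\ge2$ and $\varepsilon>0$, there is a fixed program whose $k$th
derivative at a collision needs monotone arithmetic circuits of size
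$\Omega(T^{k-\varepsilon})$. Under the Strong Exponential Time Hypothesis, there
is one for which no word-RAM algorithm takes time $O(T^{k-\varepsilon})$. In
these two senses a Hessian--vector product can have nearly quadratic cost,
although gradients have nearly linear cost. The hard programs use distributions
of distributions. Every fixed program without such types has directional
derivatives of each fixed order in nearly linear time.

We also find, at every type, the exact number of reals that a continuous
representation of order-$k$ derivative data needs when all smooth primitives are
allowed. For an atom in $\R^n$, the $n+1$ reals used at first order become
$\binom{n+k+1}{k}-1$.
\end{abstract}

\section{Introduction}

Automatic differentiation (AD) of deterministic programs is cheap at every
fixed order. A gradient costs a constant multiple of one evaluation
\citep{BS83}. The same is true of a Hessian--vector product \citep{Pea94} and of
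a directional derivative of order $k$ \citep{GW08}. Second-order optimisation
methods rely on these facts.

\citet{SLV26} extend reverse-mode Combinatory Homomorphic Automatic
Differentiation (CHAD) to the monad of finite atomic distributions (FADs). In
this monad, outcomes that \emph{collide}, meaning that they have the same value,
become one atom. Merging can reduce exponentially many execution traces to a
handful of atoms. Their construction shows that it loses no first-order
information, even when the outcomes separate as soon as the parameter moves. If
$A(x)$ is the cotangent space at $x$, their cotangent space at a distribution
$w$ is
\begin{equation}\label{eq:fibre}
  \bigoplus_{x\in\supp w}\bigl(A(x)\oplus\R\bigr),
\end{equation}
whose dimension is at most the size of $w$. They prove correctness for first
derivatives and leave the implementation strategy open.

The present paper asks how far this economy extends in the order of
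differentiation. We show that a merged run determines the derivatives of every
order. However, the exponent of the cost of extracting the $k$th derivative is
exactly $k$. The lower bound is unconditional for monotone circuits, and it holds
for arbitrary word-RAM algorithms under the Strong Exponential Time Hypothesis
(SETH).

\subsection{Motivating example: growth in a random environment}
\label{sec:example}

Consider $n$ populations, each of initial size $\theta$. In each round
$l=1,\dots,L$, a common environment $\sigma$ is drawn from $C$ possibilities,
and population $a$ is multiplied by a factor $x_l(\sigma,a)$. Let $F(\theta)$ be
the expected square of the final total.

At $\theta=0$, every one of the $C^L$ histories gives the zero vector. A merging
interpreter holds one atom after each round and does $O(LCn)$ work.
Backpropagation through the fibres~\eqref{eq:fibre} does a similar amount. On the
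other hand,
\begin{equation}\label{eq:example}
  F''(0)=2\sum_{a,a'}\ \prod_{l=1}^L
  \Av_\sigma\bigl[x_l(\sigma,a)\,x_l(\sigma,a')\bigr].
\end{equation}
The second derivative depends on how the merged outcomes separate, through the
correlation of every pair of populations. Our lower bounds show that sums of
this kind cannot in general be shortened.

\subsection{Contributions and Outline}

Section~\ref{sec:language} recalls the language and defines the cost $T$ of a
merged run. Primitives are smooth throughout. There are three contributions.

First, we find the order-$k$ counterpart of~\eqref{eq:fibre}. At every value of
every type, we give explicit coordinates for the order-$k$ information that
programs with arbitrary smooth primitives can observe. No continuous
representation uses fewer reals (Theorem~\ref{th:dimension}).

Second, we give a reverse mode of order $k$ for the whole language. For bounded
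nesting depth and arity, it computes the full Taylor polynomial in
$O(T^k\log T)$ operations, however many traces have been merged
(Theorem~\ref{th:upper}). For a fixed program without nested distribution types,
directional derivatives take $O(T\log T)$ operations
(Proposition~\ref{prop:flat}).

Third, we prove the lower bounds, which are the main results. With one level of
nesting, the $k$th derivative of a fixed program at a collision can require
$T^{k-\varepsilon}$ operations. Theorem~\ref{th:monotone} proves this for
monotone circuits, and Theorem~\ref{th:seth} proves it for word-RAM algorithms
under SETH. Under SETH, the same exponent occurs without nested types if the
program is part of the input (Proposition~\ref{prop:uniform}).

\section{The Source Language and Its Cost}
\label{sec:language}

We use the source language of \citet{SLV26}. Its types are
\[
  \tau,\sigma::=0\mid1\mid\tau\times\sigma\mid\tau\sqcup\sigma
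  \mid\real^n\mid\M\tau .
\]
It has variables, let bindings, the usual terms for products and sums, and
primitive operations between Euclidean types. A value of type $\M\tau$ is a
finitely supported function $w:\sem\tau\to\R_{\ge0}$, also written
$\sum_xw(x)\delta_x$. Weights need not sum to one. In an environment $\gamma$,
the monadic terms denote
\begin{align*}
 \sem{\ret t}\gamma&=\delta_{\sem t\gamma},&
 \sem{\bind(s;x.\,u)}\gamma&=\sum_a(\sem s\gamma)(a)\cdot\sem u(\gamma,a),\\
 \sem{\Ex(s)}\gamma&=\sum_a(\sem s\gamma)(a)\cdot a,&
 \sem{\categ((t_i,\ell_i)_i)}\gamma&=\sum_i
   \exp(\sem{\ell_i}\gamma)\,\delta_{\sem{t_i}\gamma}.
\end{align*}
We take the handler $\Ex$ at type $\real$. Vector expectations can be taken
coordinatewise. The language has no comparisons of reals.

The \emph{size} $|a|$ of a value is the number of nodes in its syntax tree. In
particular, a vector in $\R^n$ has size $n+1$, and
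$|w|=1+\sum_{x\in\supp w}(1+|x|)$.

\begin{definition}[Cost of a merged run]
The cost of evaluating a term is the size of its result plus the costs of the
immediate subevaluations. A case expression evaluates its scrutinee and the
selected branch. The term $\bind(s;x.\,u)$ evaluates $s$ once, and $u$ once for
each atom of the result. For a program $\theta:\real^n,\Gamma\vdash t:\real$,
data $\gamma\in\sem\Gamma$ and a parameter $\theta_0$, we write $T$ for the size
of $(\theta_0,\gamma)$ plus the cost of evaluating $t$ there.
\end{definition}

Thus $T$ bounds the total dimension of the first-order fibres met during the
run. Up to a logarithmic factor for sorting atoms, it also bounds the time of the
direct interpreter. We want the derivatives at $\theta_0$ of
$F(\theta)=\sem t(\theta,\gamma)$. Our upper bounds count operations on a real
RAM, where arithmetic, comparison, $\exp$, and the partial derivatives of
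primitives up to order $k$ have unit cost.

The \emph{$\M$-depth} of a type is the largest number of nested occurrences of
$\M$ in it. A program is \emph{flat} if its inputs and subterms all have types of
$\M$-depth at most one. Its \emph{nesting depth} $q$ is the maximum, over inputs
and subterms, of the $\M$-depth of the type plus the number of enclosing bodies
of $\bind$.

\section{Higher-Order Fibres of the FAD Monad}
\label{sec:fibres}

We first determine which information about a moving value affects derivatives up
to order $k$. In this section all smooth functions are available as primitives.

\subsection{Curves and moment coordinates}

We define \emph{curves}, as germs at $\theta=0$, by induction on types. A curve
in $\real^n$ is a smooth function, and a curve in $1$ is constant. A curve in a
product is a pair of curves. A curve in a sum is a fixed injection of a curve. A
curve in $\M\tau$ is a finite expression
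\[
  c(\theta)=\sum_iw_i(\theta)\,\delta_{c_i(\theta)},
\]
with smooth positive $w_i$ and curves $c_i$ in $\tau$. The $c_i$ may collide. The
semantic clauses above send curves to curves. Two curves through $a$ are
\emph{$k$-equivalent} if every real-valued program has the same derivatives up to
order $k$ along both.

To each value $a$ we attach a set $Z_a$ of \emph{coordinates}, each with a
positive degree. A coordinate $z$ sends a curve $c$ through $a$ to a smooth germ
$z(c)=O(\theta^{\deg z})$.
\begin{itemize}
\item At $a\in\R^n$, the coordinates are the components of $c-a$, of degree one.
\item At type $1$ there are none. At a pair we take the disjoint union, and at an
injection the coordinates of its argument.
\item At a distribution $w$, for $x\in\supp w$ and a polynomial $m$ in $Z_x$, put
\[
  \mom xm(c)=\sum_{i\,:\,c_i(0)=x}w_i\cdot m(c_i).
\]
The coordinates are $\mom x1-w(x)$, of degree one, and $\mom xm$ for each
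monomial $m\ne1$, of degree $\deg m$. Here $\deg m$ is the sum of the degrees of
the factors.
\end{itemize}
Let $g_j(a)$ count the coordinates of degree $j$. Counting monomials gives
\begin{equation}\label{eq:euler}
  \sum_{j\ge1}g_j(w)s^j=\sum_{x\in\supp w}
  \Bigl(s-1+\prod_{j\ge1}(1-s^j)^{-g_j(x)}\Bigr).
\end{equation}
The \emph{$k$-jet} $J^k(c)$ lists the Taylor coefficient of $\theta^i$ in $z(c)$,
for all $z$ and $i$ with $\deg z\le i\le k$. Its length is
\[
  N_k(a)=\sum_{j=1}^k(k+1-j)\,g_j(a).
\]

\subsection{Dimension Theorem}

A \emph{smooth family} of curves has one fixed form, with all of its real
components and weights depending smoothly on additional parameters.

\begin{theorem}[Optimal fibres]\label{th:dimension}
Let $a$ be a value of any type and let $k\ge1$.
\begin{enumerate}
\item Curves $c,c'$ through $a$ are $k$-equivalent if and only if
$J^k(c)=J^k(c')$.
\item Let $r$ map curves through $a$ to $\R^N$, continuously along smooth
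families. If $r(c)=r(c')$ implies that $c$ and $c'$ are $k$-equivalent, then
$N\ge N_k(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Jets determine observations.} We claim that, for every program $f$, value
$a$ and $z\in Z_{f(a)}$, there is a polynomial $P$ in $Z_a$ such that
$z(f\circ c)\equiv P(c)$ modulo $\theta^{k+1}$ for all curves $c$ through $a$.
The property is preserved by composition, pairing and case analysis. It holds for
projections and injections, and for primitives by Taylor's theorem.

If it holds for $f$, then a monomial $m$ at $f(x)$ pulls back to a polynomial
$P_{x,m}$ at $x$. The push-forward along $f$ then pulls $\mom ym$ back to
$\sum_{f(x)=y}\mom x{P_{x,m}}$. For the other operations we have the following
formulas, with sums over the relevant supports.
\[
\begin{array}{ll}
\text{unit:}&\mom xm\mapsto m,\\[2pt]
\text{strength }(b,w)\mapsto\sum_xw(x)\delta_{(b,x)}:&
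  \mom{(b,x)}{mm'}\mapsto m\cdot\mom x{m'},\\[2pt]
\text{multiplication:}&\mom xm\mapsto\sum_{w}\mom w{\mom xm},\\[2pt]
\text{categorical, at }(a_i,\ell_i)_i:&
  \mom xm\mapsto\sum_{i:a_i=x}\exp(\ell_i+z_i)\,m_i,\\[2pt]
\text{expectation:}&\Ex\mapsto\sum_x\bigl(x\mom x1+\mom x{z_x}\bigr).
\end{array}
\]
Here $m_i$ is $m$ in the $i$th argument, $z_i$ and $z_x$ are the coordinates at
the reals $\ell_i$ and $x$, and $\exp$ is replaced by its Taylor polynomial.
Since $\bind$ is a composite of strength, push-forward and multiplication, the
claim follows. Hence equal jets imply $k$-equivalence.

\emph{Observations determine jets.} We show by induction on types that
real-valued programs separate values, and that each coordinate at $a$ is computed
by a program along all curves through $a$. Only $\M\tau$ needs an argument. Take
finitely many values of type $\tau$, including $x$. Composing separating programs
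with bump functions gives a program $\chi_x$ whose germ is $1$ along curves
through $x$, and $0$ along curves through the other values. Consider
\[
  w\longmapsto\Ex\bigl(\bind(w;y.\,\ret(\chi_x(y)\cdot m(y)))\bigr).
\]
When the finite set is the given support, this program computes $\mom xm$. When
it is the union of two supports and $m=1$, it reads the weight of $x$, so these
programs separate distributions. This proves the first statement.

\emph{Jets fill an open set.} We construct a smooth family $c_\lambda$ through
$a$, indexed by a nonempty open subset of $\R^{N_k(a)}$, with
$J^k(c_\lambda)=\lambda$. Again only distributions $w$ need an argument, and we
can treat each atom $x$ separately.

Let $m_1=1,m_2,\dots,m_K$ be the monomials in $Z_x$ of degree at most $k$. By
induction, the coefficients of $\theta^{\deg z}$ in $z(c)$, for $\deg z\le k$,
fill a set with nonempty interior as $c$ ranges over curves through $x$. Distinct
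monomials are linearly independent on such a set. We can therefore choose curves
$c_1,\dots,c_K$ through $x$ for which the smooth matrix
\[
  G(\theta)=\bigl(\theta^{-\deg m_j}\,m_j(c_i)\bigr)_{j,i}
\]
is invertible at $0$. Take polynomials $h_j(\theta)$ of degree at most
$k-\deg m_j$, subject to $h_1(0)=w(x)$, and define $(w_i)_i=G^{-1}h$. These
weights are positive near $0$ whenever $h(0)$ is close to
$G(0)(w(x)/K,\dots,w(x)/K)^{\mathsf T}$. The curve $\sum_iw_i\delta_{c_i}$
satisfies $\mom x{m_j}=\theta^{\deg m_j}h_j$. Its jet thus consists exactly of
the free coefficients of $h$, as required.

By the first statement, $\lambda\mapsto r(c_\lambda)$ is a continuous injection.
Invariance of domain gives $N\ge N_k(a)$.
\end{proof}

For $k=1$, Equation~\eqref{eq:euler} gives $N_1(w)=\sum_x(N_1(x)+1)$, the
dimension of~\eqref{eq:fibre}. For $x\in\R^n$ it gives
\[
  N_k(x)=kn,\qquad N_k(\delta_x)=\binom{n+k+1}{k}-1 .
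\]
Similar growth occurs at the single type $\M\M\,\real$. If $w$ has $n$ real
atoms, then $\delta_w$ has size $O(n)$, whereas
$N_k(\delta_w)\ge\binom{2n+k-1}{k}$.

This does not yet bound running time, since an algorithm need not store entire
jets. Section~\ref{sec:lower} proves lower bounds that make no assumption about
representation. We first give the algorithm that they match.

\section{Reverse Mode of Order \texorpdfstring{$k$}{k}}
\label{sec:upper}

\begin{theorem}[Upper bound]\label{th:upper}
The Taylor polynomial of degree $k\ge1$ of $F$ at $\theta_0$ can be computed in
$O(T^k\log T)$ operations. The constant depends only on $k$, the nesting depth
$q$, and the largest number of real arguments of a primitive in the program.
\end{theorem}

The forward pass records the merged run as a tree with $O(T)$ vertices. The
reverse pass pulls a polynomial back through the construction of that tree.

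\subsection{Stores and moves}

A \emph{store} is a finite rooted tree whose vertices are \emph{cells} or
\emph{registers}. The root is a cell and registers are leaves. Each register $z$
has a \emph{base value} $z^\circ\in\R$. A non-root cell will stand for one merged
atom.

An \emph{instance} of a register $z$ is a smooth germ at $\theta_0$ with value
$z^\circ$. An instance of a cell gives an instance of each register child. For
each cell child, it gives a finitely supported probability distribution on the
instances of that child, called its \emph{law}. We write $\Av_c$ for the average
under the law of $c$. Instances describe the unmerged outcomes. They occur only
in the proof, and the algorithm never builds them.

A \emph{part} of a cell is one of its children, together with any subtree rooted
at that child. An instance of the cell gives each part a \emph{content}: a germ
for a register, and a marginal law for a cell.

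A \emph{move} attaches one new subtree below a cell $c$. It extends every instance
of $c$ inside the root instance as follows.
\begin{description}
\item[Compute.] Add a register holding $h(z_1,\dots,z_b)$, where the $z_j$ are
registers of $c$. Here $h$ is a component of a primitive, a constant, a product or
linear combination of two arguments, or a shifted exponential.
\item[Open.] Add a cell with no children.
\item[Copy.] Add a copy, with the same content, of a part of $c$, or of a part of
the parent of $c$ that does not contain $c$.
\item[Average.] Add a copy of a part of a cell child $c'$ of $c$. Its content is
the average under $\Av_{c'}$ of the original content.
\item[Mix.] Take two cell parts of $c$, identified by an isomorphism preserving
base values, and a constant $\lambda\in(0,1)$. Add a third copy whose law is the
mixture of their laws in proportions $\lambda$ and $1-\lambda$.
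\end{description}
In each case, forgetting the new subtree recovers the previous root instance.

\subsection{Interpretation of the source language in stores}

A \emph{handle} at a cell $c$ describes a value using distinct vertices below $c$.
At type $\real^n$ it consists of $n$ registers of $c$. At unit, product and sum
types it is empty, a pair of handles, or a tagged handle. At type $\M\tau$ it is a
finite family $(w_j,c_j,\rho_j,H_j)$. Here $w_j>0$ is a constant, $c_j$ is a cell
child of $c$, $\rho_j$ is a register of $c_j$ with base value $1$, and $H_j$ is a
handle of type $\tau$ at $c_j$. In an instance of $c$, this family denotes the
germ of distributions
\begin{equation}\label{eq:handle}
  \sum_jw_j\,\Av_{c_j}\bigl[\rho_j\,\delta_{H_j}\bigr].
\end{equation}
The register $\rho_j$ holds the ratio of a weight to its value at $\theta_0$.

The value of a handle at $\theta_0$ does not depend on the instance, and we call
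it the base value. We require the $H_j$ to have distinct base values. By
induction, a handle with base value $a$ has $O(|a|)$ vertices. It is also
determined by $a$ up to an isomorphism preserving base values and the constants
$w_j$.

An \emph{occurrence} of $c$ is a chain of instances along the path from the root
to $c$, each in the support of the law given by its predecessor. A handle at $c$,
or at an ancestor of $c$, denotes a germ at each occurrence.

\begin{lemma}\label{lem:simulate}
Start from a store with registers for $\theta$ and a handle for $\gamma$ whose
germs are constant. In $O(T\log T)$ operations we can construct a sequence of
moves after which a register of the root holds the germ of $F$. The final store
has $O(T)$ vertices, and its cells have depth at most $q$.
\end{lemma}

\begin{proof}
We evaluate a term at a cell $c$. The environment consists of handles at $c$ or
its ancestors, whose vertices avoid the path from the root to $c$. The result is a
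handle at $c$ made of new vertices. We show by induction that, at every
occurrence, it denotes the term applied to the denotation of the environment.

For a variable, we copy its handle down to $c$, at most $q+1$ times. Primitives
use Compute. Let bindings and the terms for products and sums only rearrange
handles. The branch of a case expression is fixed by the tag of its handle, so it
is the same at all occurrences.

For $\categ((t_i,\ell_i)_i)$, evaluate the arguments, put
$w_i=\exp\ell_i^\circ$, and compute $\rho_i=\exp(\ell_i-\ell_i^\circ)$. Open a
cell for each $i$, and copy into it $\rho_i$ and the handle of $t_i$. Then
\emph{merge} entries with equal base values. Two such entries are isomorphic. If
their constants are $w$ and $w'$, we apply Mix with $\lambda=w/(w+w')$ and give
the result the constant $w+w'$. This preserves~\eqref{eq:handle}. The term
$\ret t$ is the case of one entry with log-weight zero.

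For $\Ex(s)$, let $(w_j,c_j,\rho_j,z_j)_j$ be the handle of $s$. Compute
$\rho_jz_j$ in $c_j$, average it into $c$, and sum the results with coefficients
$w_j$.

For $\bind(s;x.\,u)$, let $(w_j,c_j,\rho_j,H_j)_j$ be the handle of $s$. Evaluate
$u$ at $c_j$, with $x$ bound to $H_j$. The condition on environments holds because
$c_j$ is new. Write $(w_{ji},c_{ji},\rho_{ji},H_{ji})_i$ for the result. Since
$\bind$ is linear in its first argument, the required distribution is
\[
  \sum_{j,i}w_jw_{ji}\,\Av_{c_j}\Av_{c_{ji}}
  \bigl[\rho_j\rho_{ji}\,\delta_{H_{ji}}\bigr].
\]
Copy $\rho_j$ into $c_{ji}$ and compute the product there. Average into $c$ the
part formed by $c_{ji}$, this product and $H_{ji}$. Give it the constant
$w_jw_{ji}$, and merge as before.

The recursive calls are exactly the subevaluations of the merged run. Each adds a
number of vertices linear in the sizes of its own result and of the results of its
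immediate subevaluations. The total is $O(T)$. We find equal base values by
sorting, keeping the atoms of every distribution in order. Finally, the depth of
the current cell is the number of enclosing bodies of $\bind$, and the cells of a
handle extend below it by at most the $\M$-depth of its type.
\end{proof}

\subsection{Pulling back polynomials}

A \emph{monomial at a cell $c$} is a product of factors of two kinds. The first is
$\xi_z=z-z^\circ$, for a register $z$ of $c$. The second is $\Av_{c'}[m]$, for a
cell child $c'$ and a monomial $m\ne1$ at $c'$. The \emph{degree} is the total
number of symbols $\xi$. In any instance, a monomial of degree $j$ denotes a germ
that is $O(\|\theta-\theta_0\|^j)$.

\begin{lemma}\label{lem:pull}
After a move, take a root monomial of degree at most $k$ that mentions a new
register. Up to $O(\|\theta-\theta_0\|^{k+1})$, it equals a linear combination of
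$O(1)$ root monomials of the previous store, of degree at most $k$. The
combination can be computed in $O(1)$ operations without knowing the instance.
\end{lemma}

\begin{proof}
Replace each affected factor according to the move.
\begin{itemize}
\item For Compute, replace the new $\xi_z$ by the Taylor polynomial of
$h-z^\circ$ of degree $k$ in $\xi_{z_1},\dots,\xi_{z_b}$.
\item For Copy within $c$, rename the copied vertices to their originals.
\item For Copy from the parent, write an affected factor as $\Av_c[mm']$, where
$m'$ collects the factors in the copy. Then $m'$ is constant under the law of $c$,
and it equals the corresponding monomial $m''$ at the parent. Replace
$\Av_c[mm']$ by $\Av_c[m]\,m''$, using $\Av_c[1]=1$.
\item For Average, a new factor at $c$ is an affine function of the new content.
Replace it by $\Av_{c'}[f]$, where $f$ is the corresponding factor at $c'$.
\item For Mix of $c'$ and $c''$ into $d$, replace $\Av_d[m]$ by
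$\lambda\Av_{c'}[m]+(1-\lambda)\Av_{c''}[m]$.
\end{itemize}
Open creates no register. The first replacement has error
$O(\|\theta-\theta_0\|^{k+1})$, and the others are exact. Products and finite
averages preserve this error bound. There are at most $k$ replacements, each with
$O(1)$ terms. Expand by distributivity and linearity of averages, and discard the
monomials of degree greater than $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Construct the store of Lemma~\ref{lem:simulate}, with $R=O(T)$ registers and
output register $z$. Start from the polynomial $z^\circ+\xi_z$ and undo the moves
in reverse order, using Lemma~\ref{lem:pull}. At the end, monomials mentioning a
register of $\gamma$ denote zero. The remaining polynomial in $\theta-\theta_0$
has degree at most $k$ and agrees with $F$ to order $k$. It is therefore the
Taylor polynomial.

To count operations, view a root monomial of degree $j$ as a tree with $j$ leaves,
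and list the leaves in a depth-first order. The register at a leaf determines all
the cells above it. The monomial is thus determined by its $j$ registers and the
$j-1$ depths at which the paths to consecutive leaves separate. There are at most
$R^j(q+1)^{j-1}$ possibilities, and hence $O(T^k)$ monomials of degree at most $k$.

Keep the coefficients in a balanced search tree, ordered first by the newest
register in the monomial. Rewriting a monomial introduces only older registers, so
each monomial is rewritten at most once. Each rewriting costs $O(\log T)$.
\end{proof}

\subsection{Flat programs}

\begin{proposition}\label{prop:flat}
For a fixed flat program with $\theta:\real$ and a fixed $k$, the derivative
$F^{(k)}(\theta_0)$ can be computed in $O(T\log T)$ operations.
\end{proposition}

\begin{proof}
Allow the curves of Section~\ref{sec:fibres} to have several parameters. Represent
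a curve by its base value $a$ and the degree-$k$ Taylor polynomials of its
coordinates of degree at most $k$. In a flat program, an atom contains at most $D$
reals, where $D$ depends only on the program. So $O(|a|)$ polynomials suffice.
Primitives, $\ret$, $\categ$ and $\Ex$ act on this representation by the formulas
in the proof of Theorem~\ref{th:dimension}. The structural terms only rearrange
it.

For $\bind(s;x.\,u)$, evaluate $u$ once for each atom $a$ of $s$, with $x$ bound
to $a+\eta$. Here $\eta$ lists at most $D$ fresh parameters, one for each real in
$a$. Write the moment $\mom ym$ of the result as
$\sum_{|\alpha|\le k}b_{a,\alpha}\eta^\alpha$, where each $b_{a,\alpha}$ is a
polynomial in the old parameters. Take it to be zero if $y$ is not an atom of that
result. Running $u$ on a curve $c_i$ through $a$ amounts to substituting $c_i-a$
for $\eta$. This respects truncation because $c_i-a$ vanishes at the base point.
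The corresponding moment of the whole term is therefore
\[
  \sum_a\sum_{|\alpha|\le k}b_{a,\alpha}\,\mom a{\eta^\alpha},
\]
where the last factor is a moment of $s$. At most $1+qD$ parameters are ever in
use, so each polynomial operation has constant cost. There are $O(T)$ such
operations, in addition to sorting.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now encode the example as a fixed program. The vector of populations becomes a
distribution, so the random state is a distribution of distributions. Besides
affine maps and multiplication, we use one smooth primitive $\beta$ with
$\beta(0)=1$ that vanishes at the other integers. For instance,
$\beta(x)=\sin(\pi x)/(\pi x)$ will do.

\subsection{The hard programs}

Fix $k\ge2$ and $L\ge1$, and write $[B]=\{0,\dots,B-1\}$. The data consist of
nonempty sets $A_1,\dots,A_k\subseteq[B]^L$, each of size at most $n$, and real
\emph{entries}
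\[
  x_{i,l}(\sigma,b)\qquad
  (1\le i\le k,\ 1\le l\le L,\ \sigma\in[C],\ b\in[B]).
\]
We pass $A_i$ as the distribution $\sum_{a\in A_i}\delta_a$ of type
$\M\,\real^L$. We pass the entries as
\[
  S_l=\sum_{\sigma\in[C]}
  \delta_{(\sigma,\kappa_{1,l,\sigma},\dots,\kappa_{k,l,\sigma})},
  \qquad
  \kappa_{i,l,\sigma}=\sum_{b\in[B]}\delta_{(b,\,x_{i,l}(\sigma,b))}.
\]
Using pattern matching on tuples, define the abbreviations
\begin{align*}
 \look(\kappa,b)&:=\Ex\bigl(\bind(\kappa;(b',x).\,
     \ret(\beta(b-b')\cdot x))\bigr),\\
 \operatorname{step}_l(Y,\kappa)&:=\bind\bigl(Y;(a,y).\,
     \ret(a,\ y\cdot\look(\kappa,a_l))\bigr),\\
 \operatorname{total}(Y)&:=\Ex\bigl(\bind(Y;(a,y).\,\ret y)\bigr),
\end{align*}
and the terms
\begin{align*}
 u_0&:=\ret\bigl(\bind(A_i;a.\,\ret(a,\theta))\bigr)_{i=1}^k,\\
 u_l&:=\bind\Bigl(u_{l-1};X.\,\bind\bigl(S_l;(\sigma,\kappa_1,\dots,\kappa_k).\,
     \ret\,(\operatorname{step}_l(X_i,\kappa_i))_{i=1}^k\bigr)\Bigr),\\
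 t_{k,L}&:=\Ex\Bigl(\bind\bigl(u_L;X.\,
     \ret\textstyle\prod_{i=1}^k\operatorname{total}(X_i)\bigr)\Bigr).
\end{align*}
The program $t_{k,L}$ has one real parameter $\theta$. Its text depends only on
$k$ and $L$, and all of its types have $\M$-depth at most two.

\begin{lemma}\label{lem:hard}
On these data, $t_{k,L}$ denotes $F(\theta)=Q\,\theta^k$, where
\begin{equation}\label{eq:Q}
  Q=\sum_{\sigma\in[C]^L}\ \sum_{a_1\in A_1,\dots,a_k\in A_k}\
  \prod_{i=1}^k\prod_{l=1}^Lx_{i,l}(\sigma_l,a_{i,l}).
\end{equation}
At $\theta_0=0$ its cost is $T=O(nBC)$, with a constant depending only on $k$ and
$L$.
\end{lemma}

\begin{proof}
For $b\in[B]$ we have $\look(\kappa_{i,l,\sigma},b)=x_{i,l}(\sigma,b)$. By
induction, $u_l$ denotes the sum over $\sigma_1,\dots,\sigma_l$ of the Dirac
distributions at the tuples $X$ with
\[
  X_i=\sum_{a\in A_i}\delta_{(a,\ \theta\prod_{j\le l}x_{i,j}(\sigma_j,a_j))}.
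\]
Multiplying the totals and summing gives~\eqref{eq:Q}.

At $\theta=0$ these tuples coincide, so each $u_l$ has one atom, of size $O(n)$.
Stage $l$ evaluates $u_{l-1}$ once and then visits the $C$ atoms of $S_l$. For each
of them it performs at most $kn$ lookups, of cost $O(B)$ each, and otherwise
produces values of total size $O(n)$. The inputs have size $O(n+BC)$. The initial
and final stages cost $O(n)$.
\end{proof}

\subsection{Monotone circuits}

A \emph{monotone circuit} computes a polynomial from variables and nonnegative
constants by binary additions and multiplications. In $t_{k,L}$, the local
derivatives with respect to quantities that depend on $\theta$ are entries
$x_{i,l}(\sigma,b)$ or nonnegative constants. Any way of accumulating them by sums
and products, in any order and with any sharing, is therefore a monotone circuit
in the entries.

\begin{theorem}[Unconditional lower bound]\label{th:monotone}
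For every $k\ge2$ and $\varepsilon>0$, there are an $L$ and a family of data for
$t_{k,L}$, with $T\to\infty$, for which every monotone circuit computing
$F^{(k)}(0)$ from the entries has $\Omega(T^{k-\varepsilon})$ gates.
\end{theorem}

\begin{proof}
Choose an integer $e\ge1$ with $ke/(e+2)\ge k-\varepsilon$, and put $L=6ek$. Let
$B=C\ge L$ be prime. Let each $A_i$ be the Reed--Solomon code consisting of the
value tables, at $L$ distinct points, of the polynomials of degree less than $e$
over $\mathbb F_B$. Then $n=B^e$, and any $e$ positions determine a codeword. By
Lemma~\ref{lem:hard}, $T=O(B^{e+2})$. It suffices to show that a monotone circuit
for $k!\,Q$ has at least $B^{ek}$ gates.

The monomials of $Q$ correspond bijectively to the tuples
$(\sigma,a_1,\dots,a_k)$. Arrange the variables in a $k\times L$ grid of
\emph{groups}, according to their indices $(i,l)$. Each monomial contains exactly
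one variable from each group.

Remove the gates that compute zero. For a gate $v$, let $P_v$ be the set of
monomials of its polynomial. Let $P'_v$ be the set of monomials $m'$ such that
$mm'$ occurs in $Q$ for every $m\in P_v$. If $P'_v$ is nonempty, all members of
$P_v$ use the same groups, which we call \emph{inside}. All members of $P'_v$ use
the remaining groups, which we call \emph{outside}. Call such a gate
\emph{balanced} if between $L/3$ and $2L/3$ groups of the first row are inside.

Every monomial of $Q$ lies in $P_vP'_v$ for some balanced $v$. To see this, take a
derivation of the monomial, choosing one argument at each sum and both at each
product. Descend from the output, following at each product an argument with at
least half of the first-row variables. Stop at the first gate $v$ with at most
$2L/3$ of them. It has more than $L/3$. The derivation below this occurrence of $v$
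can be replaced by a derivation of any member of $P_v$. Nothing cancels, so the
remaining factor belongs to $P'_v$.

It remains to show that $P_vP'_v$ contains at most a fraction $B^{-ek}$ of the
monomials when $v$ is balanced. Call a column \emph{split} if it has both an inside
and an outside group. If column $l$ is split, every member of $P_v$ and every
member of $P'_v$ specifies $\sigma_l$. All pairs must agree, so $\sigma_l$ is
constant on $P_vP'_v$. This proves the bound when at least $ek$ columns are split.

Otherwise, at least $L/3-ek=ek$ columns are wholly inside, and at least $ek$ are
wholly outside. Each side then determines every codeword $a_i$. Again all pairs
must agree, so $(a_1,\dots,a_k)$ is constant on $P_vP'_v$. The fraction is at most
$n^{-k}=B^{-ek}$.
\end{proof}

\subsection{Arbitrary algorithms}

SETH \citep{IP01} asserts that, for every $\delta>0$, there is an $r$ such that
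$r$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. By the
sparsification lemma \citep{IPZ01}, it has the following standard consequence.
\begin{quote}
For every $\delta>0$ there is a $c$ such that satisfiability of CNF formulas with
$v$ variables and at most $cv$ clauses cannot be decided in time
$2^{(1-\delta)v}v^{O(1)}$.
\end{quote}

\begin{theorem}[Conditional lower bound]\label{th:seth}
Assume SETH. For every $k\ge2$ and $\varepsilon>0$, there is an $L$ such that no
word-RAM algorithm computes $F^{(k)}(0)$ for $t_{k,L}$ in time
$O(T^{k-\varepsilon})$, even when all entries are $0$ or $1$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Put $\delta=\varepsilon/(2k)$, take the
corresponding $c$, and let $L=\lceil k(k+1)c/\delta\rceil$.

Given a formula, divide its clauses into $L$ blocks of $s=\lceil cv/L\rceil$
clauses, repeating clauses if necessary. Put $B=2^s$ and identify $[B]$ with the
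subsets of a block. Divide the variables into $k$ groups of size at most
$\lceil v/k\rceil$. An assignment to group $i$ gives a tuple $a\in[B]^L$, where
$a_l$ is the set of clauses in block $l$ that it satisfies. Let $A_i$ be the set of
these tuples, so that we may take $n=2^{\lceil v/k\rceil}$.

Put $C=B^k$ and identify $[C]$ with $[B]^k$. Set $x_{i,l}((b_1,\dots,b_k),b)=1$ if
$b=b_i$ and $b_1\cup\dots\cup b_k$ is the whole block. Set the other entries to
zero. For given $a_1,\dots,a_k$, the only choice that can contribute
to~\eqref{eq:Q} is $\sigma_l=(a_{1,l},\dots,a_{k,l})$. It contributes $1$ exactly
when every clause is satisfied. Hence the formula is satisfiable if and only if
$F^{(k)}(0)=k!\,Q$ is nonzero.

Lemma~\ref{lem:hard} gives $T=O(nB^{k+1})$, and so
\[
  T^{k-\varepsilon}
  =O\bigl(2^{(1-\varepsilon/k)v+k(k+1)cv/L}\bigr)
  =O\bigl(2^{(1-\delta)v}\bigr).
\]
The data can be built in time $nB^{k+1}v^{O(1)}$, which is at most
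$2^{(1-\delta)v}v^{O(1)}$ because $k-\varepsilon>1$. An algorithm as in the
statement would therefore contradict SETH.
\end{proof}

All numbers in these runs, and the answer itself, are integers of $O(\log T)$ bits.
The proof applies equally to deciding whether the derivative is zero. For $k=2$,
the number $F''(0)$ is a Hessian--vector product. In the worst case, such a product
therefore has the same exponent as the entire Hessian in Theorem~\ref{th:upper}.

\section{Returning to the example}

We can now see where Equation~\eqref{eq:example} arises in the reverse pass. Let
$c$ be the cell of the single atom after the last round, with a register for each
population. Undoing the final expectation gives, to second order,
\[
  \sum_{a,a'}\Av_c[\xi_a\xi_{a'}].
\]
Undoing round $l$ multiplies the coefficient of each monomial by
$\Av_\sigma[x_l(\sigma,a)x_l(\sigma,a')]$. Undoing the initial $\ret$ turns each
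monomial into $\theta^2$. The fibres~\eqref{eq:fibre} correspond to monomials of
degree one, such as $\Av_c[\xi_a]$. These do not determine
$\Av_c[\xi_a\xi_{a'}]$, which accounts for the extra coordinates in
Theorem~\ref{th:dimension}.

Written with vectors, the example is a flat program whose types grow with $n$. It
shows that, under SETH, the constant in Proposition~\ref{prop:flat} must depend on
the program.

\begin{proposition}\label{prop:uniform}
Assume SETH, and let $k\ge2$ and $\varepsilon>0$. Consider flat programs
$\theta:\real\vdash t:\real$ whose primitives are constants, scalar multiplication,
replication of a scalar, summation of a vector, and diagonal matrices with entries
in $\{0,1\}$. No word-RAM algorithm that takes such a program as input computes
$F^{(k)}(0)$ in time $O((|t|+T)^{k-\varepsilon})$. Here $|t|$ counts the syntax
nodes and diagonal entries.
\end{proposition}

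\begin{proof}
Use the data from the proof of Theorem~\ref{th:seth}. Represent $X_i$ by a vector
indexed by $A_i$, initially filled with $\theta$. Let $D_{i,l,\sigma}$ be the
diagonal matrix with entries $x_{i,l}(\sigma,a_l)$ for $a\in A_i$, and put
\[
  u_l:=\bind\Bigl(u_{l-1};X.\,
  \categ\bigl(((D_{i,l,\sigma}X_i)_{i=1}^k,\,0)_{\sigma\in[C]}\bigr)\Bigr).
\]
Return the expectation of the product of the $k$ vector sums. This program denotes
$Q\theta^k$ and has $|t|+T=O(nC)$ at $\theta=0$. The estimate in
Theorem~\ref{th:seth} then applies unchanged.
\end{proof}

\paragraph{Scope.}
All our lower bounds on cost concern parameters at which distinct outcomes meet, as
happens in expansions around zero amplitude. We claim no hardness at generic
parameters, or for estimates with a large additive error. For algorithms that use
subtraction or division, the bound on time remains conditional on SETH.

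\section{Related work}

The closest work is \citet{SLV26}, which supplies the language, the merging
semantics and the fibres~\eqref{eq:fibre}. For $k=1$, Theorem~\ref{th:dimension}
recovers the dimension of those fibres. \citet{SV24} obtain constant overhead for
deterministic CHAD. \citet{HSV22} prove correctness of higher-order forward AD for a
pure higher-order language. Neither treats collisions of probabilistic outcomes.

Higher derivatives of expectations have mostly been studied through sampling. DiCE
\citep{DiCE18} and Storchastic \citep{KTT21} give estimators of every order. Our
registers $\rho$, which equal one at the base point and carry the derivatives of a
weight, are the device used in DiCE. ADEV \citep{ADEV23} and GradInf
\citep{GradInf26} construct first-order estimators compositionally, and the latter
lists higher orders as future work. Our question is different, since we compare exact
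derivatives with an exact merged evaluation. We know of no earlier bounds for that
comparison at higher order.

Several ingredients come from other areas. The distinction between $\Av[\xi\xi']$ and
$\Av[\xi]\,\Av[\xi']$ is familiar from second-order calculus on spaces of measures
\citep{CD18}. Pulling a truncated polynomial backwards through a deterministic
computation is the idea behind edge pushing \citep{GM12}, and
Section~\ref{sec:upper} extends it to nested and merged distributions. The proof of
Theorem~\ref{th:monotone} uses the classical rectangle method for monotone circuits
\citep{JS82}, with polynomial designs as in \citet{NW94}. The splitting of variables in
Theorem~\ref{th:seth} is due to \citet{Wil05}. Driving $k$ systems by one common word is
also the source of hardness in automata intersection \citep{KLV03}. What we add is that a
$k$th derivative performs this synchronisation, while the merged run pays for each of the
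$k$ systems only separately.

\end{document}
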